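\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title[An exact criterion for uniform pathwise stability]{An Exact Lyapunov Criterion for Uniform Pathwise Exponential Stability of Switching-Diffusion SPDEs with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider mild solutions of semilinear stochastic partial differential equations with Markovian switching and jumps. The semigroup is a pseudo-contraction, and the coefficients are globally Lipschitz and vanish at zero. Yuan and Bao bounded the sample Lyapunov exponent of such equations by means of a Lyapunov function. We show that: (i) once the logarithm in the jump term is truncated, their bound holds without assuming that solutions avoid zero or that the jump measure is finite; (ii) if the coefficients are uniformly continuous in time, the infimum of the bound over Lyapunov functions with strongly continuous Hessian equals the uniform sample Lyapunov exponent, so the criterion is necessary and sufficient for uniform almost sure exponential stability; (iii) for linear autonomous equations this exponent is attained almost surely from a dense $G_\delta$ set of initial states, so the criterion characterizes almost sure exponential stability itself.
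\end{abstract}

\maketitle

\section{Introduction}

A spatially extended system is often exposed to several kinds of randomness at once. A population on an interval, for instance, diffuses, reproduces at a rate set by a changing environment, fluctuates continuously, and suffers sudden losses. Its density $v$ may be described by a stochastic partial differential equation (SPDE) such as
\begin{equation}\label{heat}
\begin{cases}
dv=\big[\frac{\partial^2v}{\partial\xi^2}+f(v,r(t))\big]dt+\sigma_{r(t)}v\,dw(t)+\int_{\Z}c_{r(t^-)}(u)v(t^-)\tilde N(dt,du),\\
v(t,0)=v(t,\pi)=0,
\end{cases}
\end{equation}
where $r$ is a finite Markov chain, $w$ a real Brownian motion and $\tilde N$ a compensated Poisson measure. Background on switching can be found in Mao and Yuan \cite{my06}, and on SPDEs with jumps in Peszat and Zabczyk \cite{pz07}.

A basic question about such a model is whether its paths decay exponentially, and at what rate. In finite dimensions, Lyapunov criteria were given by Applebaum and Siakalli \cite{as09} for L\'evy noise, and by Zong et al. \cite{zwyj14} and Chao et al. \cite{cwzz17} for switching jump diffusions. The last paper admits infinite jump measures and state-dependent switching. Its logarithmic criterion assumes that a jump cannot shrink the state by more than a fixed factor, and its necessary and sufficient conditions concern scalar linear equations. In Hilbert space, Yuan and Bao \cite[Theorem 3.1]{yb13} bounded the sample Lyapunov exponent by a stationary average of constants attached to a Lyapunov function. They showed that the bound is attained for heat equations with scalar linear coefficients. Further sufficient conditions are due to Albeverio et al. \cite{agmrs17}, for mean square stability with jumps, and to Elgrou et al. \cite{ers26}, for linear equations with scalar noise.

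Less is known about necessity. Khasminskii \cite{k12} proved converse theorems for finite-dimensional diffusions under smoothness or nondegeneracy assumptions. For linear equations in Hilbert space, \emph{mean square} stability is characterized by quadratic Lyapunov functions; see Briat \cite{b27} and the references there. This does not cover stabilization by noise, where paths decay while second moments grow. For deterministic infinite-dimensional systems, Hante and Sigalotti \cite{hs11} and Haidar et al. \cite{hcms22} construct directionally differentiable or Lipschitz Lyapunov functions, to which a second order generator cannot be applied. We know of no converse in the literature to the pathwise criterion for SPDEs.

In this paper we weaken the hypotheses of \cite[Theorem 3.1]{yb13} and prove such a converse, for the nonlinear equation
\begin{equation}\label{main}
\begin{split}
dX(t)&=[AX(t)+F(t,X(t),r(t))]dt+G(t,X(t),r(t))dW(t)\\
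&\quad+\int_{\Z}\Phi(t,X(t^-),r(t^-),u)\tilde N(dt,du).
\end{split}
\end{equation}
Here $A$ generates a pseudo-contraction semigroup, the coefficients are globally Lipschitz and vanish at zero, and $r$ is an irreducible finite chain independent of the noise. The relevant quantity is the \emph{uniform sample Lyapunov exponent} $\chi$. It is the infimum of the rates $\gamma$ for which $\|X(t)\|\le\xi e^{\gamma(t-s)}\|X(s)\|$ for all $t\geq s$, with random constants $\xi$ that are bounded in probability over all initial times and data. Our results (Theorems \ref{exact} and \ref{linear}) are as follows.
\begin{enumerate}
\item[(i)] One differential inequality for a Lyapunov function gives an upper bound for $\chi$. Solutions may reach zero, the jump measure may be infinite, and the jumps need only second moments.
\item[(ii)] If the coefficients are uniformly continuous in time, in the sense of (H3) below, the infimum of these bounds is exactly $\chi$. No differentiability of the coefficients, nondegeneracy of the noise or compactness of the semigroup is required. The Hessians of our Lyapunov functions are strongly continuous; we do not claim continuity in operator norm.
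\item[(iii)] For linear autonomous equations, $\chi$ is the almost sure exponent of a generic solution, even when there is no stochastic flow. The criterion is then necessary and sufficient for almost sure exponential stability in the usual sense.
\end{enumerate}

The main difficulty lies in (ii). Integrating a small moment of the solution in time yields a Lyapunov function that is only H\"older continuous, and in infinite dimensions mollification does not produce a bounded Hessian. We regularize by an infimum over finitely supported probability measures. This is a scale-invariant variant of the regularization of Lasry and Lions \cite{ll86}, in its convex hull form (cf. Str\"omberg \cite{s96}). Moving all atoms of the measure by the SPDE, with the same noise, shows that the Lyapunov inequality survives although $A$ is unbounded. We then average over small rank-one perturbations of the identity, in the spirit of Krylov's shaking of the coefficients \cite{k00}. The link between pathwise stability and small moments goes back, for finite-dimensional linear systems, to Khasminskii \cite{k12} and Arnold \cite{a84}.

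\section{Preliminaries}

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space and $\lambda$ a $\sigma$-finite measure on a measurable space $\Z$. On a filtered probability space satisfying the usual conditions we are given three independent objects: a cylindrical Wiener process $W$ on $H$, a Poisson measure $N$ with intensity $dt\,\lambda(du)$, and a right-continuous irreducible Markov chain $r$ on $\Ss=\{1,\dots,m\}$. The chain has generator $(q_{ij})$ and stationary distribution $(\pi_i)$, and $\tilde N(dt,du)=N(dt,du)-dt\,\lambda(du)$.

Let $\mathcal L_2(H)$ be the space of Hilbert--Schmidt operators. We collect the coefficients of Eq. \eqref{main}, assumed measurable, into
\[
\bb(t,x,i):=(F(t,x,i),G(t,x,i),\Phi(t,x,i,\cdot))\in\K:=H\times\mathcal L_2(H)\times L^2(\lambda;H).
\]
Bounded operators on $H$ act on the Hilbert space $\K$ componentwise. The next two hypotheses are always in force.
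\begin{enumerate}
\item[(H1)] $A$ generates a $C_0$-semigroup with $\|S(t)\|\le e^{\alpha t}$ for some $\alpha\ge0$.
\item[(H2)] $\bb(t,0,i)=0$ and $\|\bb(t,x,i)-\bb(t,y,i)\|_{\K}\le L\|x-y\|$ for all $t,x,y,i$.
\end{enumerate}
For the converse we also need the following, which is automatic for autonomous equations.
\begin{enumerate}
\item[(H3)] $\|\bb(t,x,i)-\bb(s,x,i)\|_{\K}\le\omega(|t-s|)\|x\|$ for all $s,t,x,i$, where $\omega$ is nondecreasing and $\omega(0)=\omega(0^+)=0$.
\end{enumerate}
Replacing $A$ by $A-\alpha I$ and $F$ by $F+\alpha x$, we may and do assume $\alpha=0$. The letter $C$ denotes constants that may change from line to line, and $\ln0=-\infty$.

For $s\ge0$, let $X^{s,x,i}(t)$, $t\ge0$, be the mild solution of Eq. \eqref{main} with coefficients $\bb(s+t,\cdot,\cdot)$ and initial data $X(0)=x$, $r(0)=i$. Thus $s$ is the initial time and $t$ the elapsed time. For fixed $i$, all these solutions are driven by the same $W$, $N$ and $r$. The following facts are standard consequences of the maximal inequality for stochastic convolutions and Gronwall's lemma; see \cite[Chapter 9]{pz07}, \cite{mpr10} and, for the switching, \cite[Section 2]{yb13}.

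\begin{lemma}\label{existence}
The c\`adl\`ag mild solution exists and is unique, and $(s+t,X^{s,x,i}(t),r(t))$ is a time-homogeneous Markov process. For every $T>0$,
\begin{equation}\label{lip}
\E\sup_{t\le T}\|X^{s,x,i}(t)-X^{s',y,i}(t)\|^2\le C_T\big(\|x-y\|^2+\omega(|s-s'|)^2\|x\|^2\big),
\end{equation}
where {\rm(H3)} and the last term are needed only if $s\ne s'$.
\end{lemma}

The uniform sample Lyapunov exponent is
\[
\chi:=\inf\Big\{\gamma\in\R:\ \lim_{R\to\infty}\ \sup_{s,x,i}\ \Pp\Big(\sup_{t\ge0}e^{-\gamma t}\|X^{s,x,i}(t)\|>R\|x\|\Big)=0\Big\}.
\]
It may equal $-\infty$. For all initial data we clearly have
\begin{equation}\label{sample}
\limsup_{t\to\infty}\frac1t\ln\|X^{s,x,i}(t)\|\le\chi\quad\mbox{a.s.}
\end{equation}
We call Eq. \eqref{main} \emph{uniformly almost surely exponentially stable} if $\chi<0$. For a deterministic equation this is the usual uniform global exponential stability.

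A function $f(t,x,i)$ is \emph{regular} on an open set $O\subset H$ if, for $t\geq0$ and $x\in O$, the functions $f$, $f_t$ and the Fr\'echet derivative $f_x$ are continuous, $f_x$ has a G\^ateaux derivative $f_{xx}$ in $x$, and $(t,x)\mapsto f_{xx}(t,x,i)v$ is continuous for each $v\in H$. Every $C^{1,2}$ function is regular, and the two notions agree when $\dim H<\infty$. For $p>0$, let $\cU_p$ be the class of functions $U$ on $\R_+\times H\times\Ss$ which are regular on $H\setminus\{0\}$ and satisfy, for some $c_1,c_2,c_3>0$,
\begin{equation}\label{class}
c_1\|x\|^p\le U\le c_2\|x\|^p,\qquad\|U_x\|\|x\|+\|U_{xx}\|\|x\|^2\le c_3\|x\|^p\quad(x\neq0),
\end{equation}
with $U(t,0,i)=0$. These are the bounds imposed in \cite[Theorem 3.1(i)]{yb13}. Note that $U^\theta\in\cU_{\theta p}$ for $\theta>0$. Put $\D:=\R_+\times(\mathcal D(A)\setminus\{0\})\times\Ss$. Omitting the argument $(t,x,i)$, we define for $x\in\mathcal D(A)$
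\begin{equation*}
\begin{split}
\cL f&:=f_t+\langle Ax+F,f_x\rangle+\frac12\operatorname{trace}(G^*f_{xx}G)+\sum_{j=1}^mq_{ij}f(t,x,j)\\
&\quad+\int_{\Z}[f(t,x+\Phi,i)-f-\langle f_x,\Phi\rangle]\lambda(du).
\end{split}
\end{equation*}
For $U\in\cU_p$ and $x\ne0$, set
\[
\Psi_j:=\frac{U(t,x,j)}{U(t,x,i)},\qquad\Lambda:=\frac{U(t,x+\Phi(t,x,i,u),i)}{U(t,x,i)},\qquad\nu:=\frac{\|\Phi(t,x,i,u)\|}{\|x\|}.
\]
By \eqref{class}, (H2) and the mean value theorem,
\begin{equation}\label{ratios}
\begin{gathered}
|\ln\Psi_j|\le C,\qquad\|G^*U_x\|\le CU,\qquad\int_{\Z}\nu^2\lambda(du)\le L^2,\\
\Lambda\le C(1+\nu)^p,\qquad|\ln\Lambda|\le C\nu\ \mbox{ if }\nu\le1/2.
\end{gathered}
\end{equation}

Suppose that $f$ is regular on $H$ with bounded $f_x$ and $f_{xx}$, and that $dZ=a\,dt+g\,dW+\int_\Z\phi\,\tilde N(dt,du)$ with $(a,g,\phi)$ predictable and square integrable in $\K$. Then the usual It\^o formula holds for $f(t,Z(t),r(t))$. Indeed, it holds for $P_nZ$, where $P_n\uparrow I$ are finite rank orthogonal projections, and each term converges by dominated convergence. Strong continuity of $f_{xx}$ suffices for the trace term because $g$ is Hilbert--Schmidt.

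\begin{lemma}\label{super}
Let $U\in\cU_p$ with $p\le1$. Fix a smooth nondecreasing $\varphi$ with $0\le\varphi(v)\le v$, $\varphi=0$ on $[0,1]$ and $\varphi(v)=v$ for $v\ge2$. Put $U_\varepsilon:=\varepsilon\varphi(U/\varepsilon)$.
\begin{enumerate}
\item[(i)] $U_\varepsilon$ is regular on $H$, its first two derivatives in $x$ are bounded, and $|\cL U_\varepsilon-\varphi'(U/\varepsilon)\cL U|\le C\varepsilon$ on $\D$, with $C$ independent of $\varepsilon$.
\item[(ii)] If $\cL U\le k(t,i)U$ on $\D$ with $k(\cdot,i)$ locally integrable, then
\[
\exp\Big(-\int_0^tk(s+\tau,r(\tau))d\tau\Big)U(s+t,X^{s,x,i}(t),r(t))
\]
is a supermartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two assertions follow from \eqref{class}, since $U_\varepsilon$ vanishes near $x=0$. The function $\psi(v):=\varepsilon\varphi(v/\varepsilon)-v$ satisfies $|\psi|+v|\psi'|+v^2|\psi''|\le C\varepsilon$. Hence
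\[
|\psi(vz)-\psi(v)-v\psi'(v)(z-1)|\le C\varepsilon(z-1)^2,\qquad v>0,\ z\ge0,
\]
by Taylor's formula if $|z-1|\le1/2$, and term by term otherwise. The chain rule therefore bounds the difference in (i) by
\[
C\varepsilon\Big(\frac{\|G^*U_x\|^2}{U^2}+\sum_{j\ne i}q_{ij}(\Psi_j-1)^2+\int_{\Z}(\Lambda-1)^2\lambda(du)\Big).
\]
As $p\le1$, \eqref{ratios} gives $|\Lambda-1|\le C\nu$, and the bracket is bounded.

(ii) We may take $s=0$. By (i), $\varphi'\ge0$ and $|v\psi'-\psi|\le C\varepsilon$,
\[
\cL U_\varepsilon\le kU_\varepsilon+C\varepsilon(1+|k|)\qquad\mbox{for all }x\in\mathcal D(A),
\]
including $x=0$, where $\cL U_\varepsilon=0$. Let $R_l:=l(l-A)^{-1}$. Applying $R_l$ to the mild equation shows that $X^l:=R_lX$ takes values in $\mathcal D(A)$ and has the stochastic differential
\[
dX^l=(AX^l+R_lF)dt+R_lG\,dW+\int_{\Z}R_l\Phi\,\tilde N(dt,du),
\]
with the coefficients evaluated along $X$. By It\^o's formula, $U_\varepsilon(t,X^l,r)$ is a martingale plus the time integral of $\cL U_\varepsilon(t,X^l,r)+e_l$, where
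\[
|e_l|\le C_\varepsilon(1+\|X\|)\,\|R_l\bb(t,X,r)-\bb(t,X^l,r)\|_{\K}.
\]
Since $\|R_l\|\le1$ and $R_l\to I$ strongly, $\E\int_0^T|e_l|dt\to0$ by dominated convergence. The exponential factor in (ii) is bounded on $[0,T]$ by a constant. Its product with $U_\varepsilon(t,X^l,r)$ thus has drift at most $C(|e_l|+\varepsilon(1+|k|))$ there. Take conditional expectations, let $l\to\infty$, and then let $\varepsilon\to0$, using $|U_\varepsilon-U|\le2\varepsilon$.
\end{proof}

The next lemma turns a bound that holds with positive probability into a moment bound.

\begin{lemma}\label{moment}
Suppose that for some $\gamma_0\in\R$, $R\ge1$ and $\eta>0$,
\begin{equation}\label{weak}
\Pp\big(\|X^{s,x,i}(n)\|\le Re^{\gamma_0n}\|x\|\mbox{ for all }n=0,1,\dots\big)\ge\eta\qquad\mbox{for all }s,x,i.
\end{equation}
Then for each $\gamma>\gamma_0$ there are $p\in(0,1]$ and $C$ such that
\[
\E\sup_{t\ge0}e^{-p\gamma t}\|X^{s,x,i}(t)\|^p\le C\|x\|^p\qquad\mbox{for all }s,x,i.
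\]
In particular $\chi\le\gamma_0$.
\end{lemma}

\begin{proof}
Let $x\ne0$, let $\tau$ be the first integer $n$ with $\|X(n)\|>Re^{\gamma_0n}\|x\|$, and let $\xi$ be the supremum of $e^{-\gamma t}\|X(t)\|/\|x\|$ over finite $t\le\tau$. By the Markov property and \eqref{lip},
\[
\E\xi^2\le\sum_{n\ge0}\E\Big[1_{\{\tau>n\}}\sup_{n\le t\le n+1}\frac{e^{-2\gamma t}\|X(t)\|^2}{\|x\|^2}\Big]\le CR^2\sum_{n\ge0}e^{-2(\gamma-\gamma_0)n}=:K^2.
\]
Choose $p\in(0,1]$ so small that $\varsigma:=K^p(1-\eta)^{1-p/2}<1$. H\"older's inequality gives $\E[\xi^p1_{\{\tau<\infty\}}]\le\varsigma$. The number
\[
m_T:=\sup_{s,\,x\ne0,\,i}\|x\|^{-p}\,\E\sup_{t\le T}e^{-p\gamma t}\|X^{s,x,i}(t)\|^p
\]
is finite by \eqref{lip}. Splitting the path at the integer-valued stopping time $\tau$ gives $m_T\le K^p+\varsigma m_T$. Thus $m_T\le K^p/(1-\varsigma)$ for all $T$. The last assertion follows from Markov's inequality.
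\end{proof}

We finish this section with two smoothing lemmas. Let $\mathcal P$ be the set of finitely supported probability measures on $H$. For $\mu\in\mathcal P$ with mean $\bar\mu$, put
\[
Q(x,\mu):=\int\|x-y\|^2\mu(dy)+\|x-\bar\mu\|^2.
\]
For $p\in(0,1]$, define on $\R_+^2$
\[
\vartheta(a,b):=\frac4pa^p+\min\{a^{p-4}b^4,\,b^p\}\quad(a>0),\qquad\vartheta(0,b):=b^p.
\]
The minimum equals its first entry when $b\le a$, and its second when $b\geq a$. The function $\vartheta$ is continuous and homogeneous of degree $p$. It is nondecreasing in both variables, since for $b<a$ we have $\partial_a\vartheta=4a^{p-1}-(4-p)a^{p-5}b^4>0$.

\begin{lemma}\label{envelope}
Let $p\in(0,1]$ and $\delta\in(0,1/4]$. Let $v:H\to\R_+$ satisfy $v(0)=0$ and $|v(x)-v(y)|\le C_0\|x-y\|^p$, where $C_0>0$. Set
\begin{equation}\label{reg}
v^\delta(x):=\inf_{\mu\in\mathcal P}\Big\{\int v\,d\mu+C_0\delta^p\,\vartheta\big(\|x\|,\delta^{-1}Q(x,\mu)^{1/2}\big)\Big\}.
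\end{equation}
\begin{enumerate}
\item[(i)] The infimum may be restricted to those $\mu$ with $Q(x,\mu)\le\delta^2\|x\|^2$.
\item[(ii)] The function $g=v^\delta$ satisfies $c\|x\|^p\le g(x)\le C\|x\|^p$ and is Fr\'echet differentiable on $H\setminus\{0\}$. For $x\ne0$, $\|g_x(x)\|\le C\|x\|^{p-1}$, and $g_x$ is $C\|x\|^{p-2}$-Lipschitz on the open ball of radius $\|x\|/2$ about $x$. The constants $c,C>0$ depend only on $p,\delta,C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c:=4C_0\delta^p/p$. If $Q(x,\mu)>\delta^2\|x\|^2$, the expression in braces equals $\int v\,d\mu+C_0Q(x,\mu)^{p/2}+c\|x\|^p$. By the H\"older condition and Jensen's inequality, this is at least $v(x)+c\|x\|^p$, which is its value at the unit mass at $x$. This proves (i) and the two-sided bound in (ii). It also shows that, for $x\ne0$, $g(x)=c\|x\|^p+g_0(x)$ with
\begin{equation}\label{g0}
g_0(x)=\inf_\mu\Big\{\int v\,d\mu+C_0\delta^{p-4}\|x\|^{p-4}Q(x,\mu)^2\Big\},
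\end{equation}
where $\mu$ may range over any subset of $\mathcal P$ that contains the measures in (i).

The construction commutes with the rescaling $v\mapsto a^{-p}v(a\,\cdot)$, which preserves the hypotheses. So it suffices to bound $g_x$ and its Lipschitz constant on an open ball $O$ of radius $1/2$ about a unit vector. For $x\in O$, the measures in (i) belong to the convex set $\mathcal P_0:=\{\mu\in\mathcal P:\int\|y\|^2\mu(dy)\le9\}$, which we use in \eqref{g0}. For $\mu\in\mathcal P_0$, the first two $x$-derivatives of the expression in \eqref{g0} are bounded on $O$, uniformly in $\mu$. Hence $g_0$ is Lipschitz and $g_0-C\|\cdot\|^2$ is concave on $O$.

For the opposite bound, let $x_\pm=x\pm w\in O$ and $\mu_\pm\in\mathcal P_0$. Put $\mu=(\mu_++\mu_-)/2$, $Q_\pm=Q(x_\pm,\mu_\pm)$ and $d=(x_+-\bar\mu_+)-(x_--\bar\mu_-)$. Expanding the squares gives
\[
Q(x,\mu)=\frac{Q_++Q_-}2+\|w\|^2-\langle w,d\rangle-\frac14\|d\|^2\le\frac{Q_++Q_-}2+2\|w\|^2.
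\]
By the Cauchy--Schwarz inequality,
\[
\Big(\frac{Q_++Q_-}2\Big)^2\le\frac{\|x_+\|^{p-4}Q_+^2+\|x_-\|^{p-4}Q_-^2}2\cdot\frac{\|x_+\|^{4-p}+\|x_-\|^{4-p}}2,
\]
and the last factor is at most $\|x\|^{4-p}+C\|w\|^2$. Since $Q_\pm\le C$, we obtain
\[
\|x\|^{p-4}Q(x,\mu)^2\le\frac12\big(\|x_+\|^{p-4}Q_+^2+\|x_-\|^{p-4}Q_-^2\big)+C\|w\|^2.
\]
As $\int v\,d\mu$ is linear in $\mu$, taking infima yields $g_0(x)\le\frac12(g_0(x_+)+g_0(x_-))+C\|w\|^2$. Thus the continuous function $g_0+C\|\cdot\|^2$ is convex on $O$.

Comparing a subgradient of this convex function with a supergradient of the concave one shows that $g_0$ is differentiable, with
\[
|g_0(y)-g_0(x)-\langle g_{0,x}(x),y-x\rangle|\le C\|y-x\|^2,\qquad x,y\in O.
\]
For nearby $x,y$ and $\|w\|=\|x-y\|$, expand $g_0(y+w)$ about $x$ and about $y$, and $g_0(y)$ about $x$. This gives $|\langle g_{0,x}(x)-g_{0,x}(y),w\rangle|\le6C\|w\|^2$. So $g_{0,x}$ is $6C$-Lipschitz locally, and hence on the convex set $O$.
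\end{proof}

\begin{lemma}\label{average}
For each $\delta\in(0,1/4]$ there is a random bounded operator $J$, defined on an auxiliary probability space with expectation $\E'$, such that
\begin{equation}\label{comm}
\|J-I\|\le\delta,\qquad\|JS(h)-S(h)J\|\le\delta h\quad(h\ge0),
\end{equation}
and the following holds. If $g$ has the properties in Lemma \ref{envelope}{\rm(ii)}, then $\bar g(x):=\E'g(Jx)$ belongs to $\cU_p$, with constants depending only on those of $g$.
\end{lemma}

\begin{proof}
Choose orthonormal bases $(e_j)\subset\mathcal D(A)$ and $(e_j^*)\subset\mathcal D(A^*)$ of $H$. Let $\xi_j,\xi_j^*$ be independent random variables with a common density $\rho\in C_c^\infty(0,1)$. Set
\[
y=\sum_ja_j\xi_je_j,\qquad y^*=\sum_ja_j\xi_j^*e_j^*,\qquad Bx=\langle x,y^*\rangle y,\qquad J=I+B.
\]
Here the $a_j>0$ satisfy $\sum_ja_j(1+\|Ae_j\|+\|A^*e_j^*\|)\le\sqrt\delta$. Then $\|B\|\le\delta$, and $\|(AB-BA)v\|\le\delta\|v\|$ for $v\in\mathcal D(A)$. For such $v$,
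\[
S(h)Bv-BS(h)v=\int_0^hS(\tau)(AB-BA)S(h-\tau)v\,d\tau,
\]
which proves \eqref{comm}.

We use the infinite-dimensional Rademacher theorem \cite[Theorem 6.42]{bl00}: a locally Lipschitz map from an open subset of $H$ into $H$ is G\^ateaux differentiable outside an Aronszajn null set. Such a set is a union of Borel sets $E_j$, where $E_j$ meets each line parallel to $e_j$ in a Lebesgue null set.

Fix $x\ne0$. Almost surely $\langle x,y^*\rangle\ne0$, and then $Jx$ moves along a line parallel to $e_j$ as $\xi_j$ varies. By Fubini's theorem, $g_x$ is almost surely G\^ateaux differentiable at $Jx$. Dominated convergence now gives, at every $x\neq0$,
\[
\bar g_x(x)=\E'[J^*g_x(Jx)],\qquad\bar g_{xx}(x)v=\E'[J^*g_{xx}(Jx)Jv].
\]
The continuity of $\bar g_x$ and the bounds \eqref{class} follow.

It remains to show that $\bar g_{xx}(\cdot)v$ is continuous. Let $P_n$ be the projection onto the span of $e_1,\dots,e_n$. Replacing $Jv$ by $P_nJv$ causes an error of at most $C\|x\|^{p-2}\E'\|(I-P_n)Jv\|$, which tends to zero locally uniformly in $x$. So it suffices to treat $\E'[\langle Jv,e_j\rangle J^*g_{xx}(Jx)e_j]$ for one $j$. Freeze all variables except $\xi_j$. Then $\Gamma(\xi_j):=\rho(\xi_j)\langle Jv,e_j\rangle J^*$ is smooth and compactly supported. If $\langle x,y^*\rangle\ne0$, integration by parts gives
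\[
\int\Gamma(\xi_j)g_{xx}(Jx)e_j\,d\xi_j=-\frac1{a_j\langle x,y^*\rangle}\int\Gamma'(\xi_j)g_x(Jx)\,d\xi_j.
\]
Along any sequence $x_n\to x\neq0$, the right side converges for almost every value of the frozen variables, while the left side stays bounded by a constant. Dominated convergence completes the proof.
\end{proof}

\section{An Exact Criterion for Sample Path Stability}

For $M\ge1$, write $\ln_Mz:=\max\{\ln z,-M\}$, $z\ge0$. For $U\in\cU_p$, define on $\D$
\begin{equation*}
\begin{split}
\cK_MU&:=\frac{U_t+\langle Ax+F,U_x\rangle+\frac12\operatorname{trace}(G^*U_{xx}G)}U-\frac{\|G^*U_x\|^2}{2U^2}\\
&\quad+\sum_{j=1}^mq_{ij}\ln\Psi_j+\int_{\Z}\Big[\ln_M\Lambda-\frac{\langle U_x,\Phi\rangle}U\Big]\lambda(du).
\end{split}
\end{equation*}
This is $\cL\ln U$ with the downward jumps of $\ln U$ cut off at size $M$. The integrand is bounded in modulus by $C\nu^2$, by Taylor's formula for small $\nu$ and by \eqref{ratios} otherwise. So $\cK_MU$ is always finite.

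\begin{theorem}\label{exact}
Let {\rm(H1)} and {\rm(H2)} hold.
\begin{enumerate}
\item[(i)] Suppose that $p>0$, $U\in\cU_p$, $M\ge1$ and $\kappa_1,\dots,\kappa_m\in\R$ satisfy
\begin{equation}\label{crit}
\cK_MU(t,x,i)\le\kappa_i,\qquad(t,x,i)\in\D.
\end{equation}
Then every mild solution of Eq. \eqref{main} satisfies
\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le\chi\le\frac1p\sum_{i=1}^m\pi_i\kappa_i\quad\mbox{a.s.}
\]
\item[(ii)] Suppose that {\rm(H3)} holds. For every $\gamma>\chi$ there are $p\in(0,1]$ and $U\in\cU_p$ with $\cL U\le p\gamma U$ on $\D$. If the coefficients do not depend on $t$, neither does $U$.
\item[(iii)] Suppose that {\rm(H3)} holds. For each fixed $p>0$,
\[
\chi=\inf\Big\{\frac1p\sum_{i=1}^m\pi_i\kappa_i:\ \eqref{crit}\mbox{ holds for some }U\in\cU_p\mbox{ and }M\ge1\Big\}.
\]
In particular, Eq. \eqref{main} is uniformly almost surely exponentially stable if and only if \eqref{crit} can be satisfied with $\sum_i\pi_i\kappa_i<0$.
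\end{enumerate}
\end{theorem}

\begin{remark}\label{compare}
Besides \eqref{class}, \cite[Theorem 3.1]{yb13} assumes
\begin{equation}\label{old}
\begin{gathered}
\cL U\le\alpha_iU,\qquad\|G^*U_x\|^2\ge\beta_iU^2,\\
\sum_jq_{ij}(\ln\Psi_j-\Psi_j)\le\rho_i,\qquad\int_{\Z}(\ln\Lambda-\Lambda+1)\lambda(du)\le-\delta_i.
\end{gathered}
\end{equation}
It also assumes that $\int_{\Z}[(\ln\Lambda)^2+\Lambda^\epsilon]\lambda(du)$ has bounded time averages, which forces $\lambda(\Z)<\infty$. Since that condition is applied along the solution, we read it with a majorant $b_0(t)$ independent of $(x,i)$. As $\ln_Mz\le\ln z+(\ln z)^2/M$ for $z>0$, these assumptions give
\[
\cK_MU\le\alpha_i-\tfrac12\beta_i+\rho_i-\delta_i+b_0(t)/M.
\]
Estimate \eqref{doob} below, with $b=b_0/M$, then yields the bound of \cite{yb13} on letting $\theta\to0$ and then $M\to\infty$. We do not use the term $\Lambda^\epsilon$, the assumption $X(t)\ne0$, or the conditions (vi) and (H$3'$) of that theorem. Conversely, the function in Theorem \ref{exact}(ii) satisfies \eqref{old} with $\alpha_i=p\gamma$ and $\beta_i=\rho_i=\delta_i=0$.
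\end{remark}

\noindent{\bf Proof of Theorem \ref{exact}(i).}
For use in Remark \ref{compare}, we allow the right side of \eqref{crit} to be $\kappa_i+b(t)$ with $b$ locally integrable. Let $0<\theta\le1/p$ and $\ell_\theta(z):=(z^\theta-1)/\theta$. The chain rule gives
\begin{equation*}
\begin{split}
\frac{\cL(U^\theta)}{\theta U^\theta}-\cK_MU&=\frac{\theta\|G^*U_x\|^2}{2U^2}+\sum_{j\ne i}q_{ij}[\ell_\theta(\Psi_j)-\ln\Psi_j]\\
&\quad+\int_{\Z}[\ell_\theta(\Lambda)-\ln_M\Lambda]\lambda(du).
\end{split}
\end{equation*}
The function $\ell_\theta$ is increasing, and $\ell_\theta(z)-\ln z\le\frac\theta2(\ln z)^2\max\{1,z^{1/p}\}$ for $z>0$. Taking $z=\max\{\Lambda,e^{-M}\}$ and using \eqref{ratios}, we get
\[
\ell_\theta(\Lambda)-\ln_M\Lambda\le\frac\theta2(\ln_M\Lambda)^2\max\{1,\Lambda^{1/p}\}\le C\theta\nu^2.
\]
For $\nu>1/2$ this holds because $(\ln_M\Lambda)^2$ and $\max\{1,\Lambda^{1/p}\}$ are each at most $C\nu$. The other two terms are at most $C\theta$ by \eqref{ratios}. Hence
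\[
\cL(U^\theta)\le\theta(\kappa_i+b(t)+C\theta)U^\theta,
\]
with $C$ independent of $\theta$. Apply Lemma \ref{super}(ii) to $U^\theta\in\cU_{\theta p}$, and then the maximal inequality for nonnegative supermartingales. With probability at least $1-1/R$ we have, for all $t\ge0$,
\begin{equation}\label{doob}
\|X^{s,x,i}(t)\|^p\le\frac{c_2}{c_1}R^{1/\theta}\|x\|^p\exp\int_0^t\big(\kappa_{r(\tau)}+b(s+\tau)+C\theta\big)d\tau.
\end{equation}
Now take $b=0$ and put $\bar\kappa=\sum_i\pi_i\kappa_i$. By the ergodic theorem for $r$, the variable $\sup_t\int_0^t(\kappa_{r(\tau)}-\bar\kappa-\theta)d\tau$ is finite almost surely, and its law depends only on $i$. Therefore $\chi\le(\bar\kappa+(C+1)\theta)/p$. Let $\theta\to0$ and recall \eqref{sample}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{exact}(ii).}
\emph{Step 1: construction of $U$.} Choose $\chi<\gamma_0<\gamma_1<\gamma$. By the definition of $\chi$, \eqref{weak} holds for $\gamma_0$. So Lemma \ref{moment} gives $p\in(0,1]$ with $\E\|X^{s,y,i}(\tau)\|^p\le Ce^{p\gamma_1\tau}\|y\|^p$. Fix $T\geq1$ such that
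\begin{equation}\label{half}
e^{-p\gamma\tau}\E\|X^{s,y,i}(\tau)\|^p\le\tfrac12\|y\|^p\qquad\mbox{for all }\tau\ge T\mbox{ and all }s,y,i,
\end{equation}
and set
\[
V(s,y,i):=\int_0^Te^{-p\gamma\tau}\E\|X^{s,y,i}(\tau)\|^pd\tau.
\]
By \eqref{lip} and $|a^p-b^p|\le|a-b|^p$, the function $V$ is continuous, and $V(s,\cdot,i)$ satisfies the hypotheses of Lemma \ref{envelope} with $C_0$ independent of $(s,i)$.

Let $\delta\in(0,1/4]$, to be fixed in Step 4, and define $V^\delta(s,\cdot,i)$ by \eqref{reg}. As an infimum of continuous functions, $V^\delta$ is Borel. Take $\sigma>0$ with $\omega(\sigma)\le\delta$. With $J$ and $\rho$ from Lemma \ref{average} and its proof, put
\begin{equation}\label{U}
U(t,x,i):=\int_0^\infty\frac1\sigma\rho\Big(\frac{s-t}\sigma\Big)\,\E'V^\delta(s,Jx,i)\,ds.
\end{equation}
The constants in Lemmas \ref{envelope} and \ref{average} do not depend on $(s,i)$. So dominated convergence shows that $U\in\cU_p$ and $|U_t|\le C_\delta\|x\|^p$. In the autonomous case $V$, and hence $U$, is independent of time.

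For the rest of the proof, fix $(t,x,i)\in\D$. Constants $C$ are independent of $\delta$, of this point, and of $s,y,J,\mu,h$ below. ``For small $h$'' means for $0<h\le h_0$, where $h_0\le1$ may depend on $t,x,i,\delta$, but not on $s,y,J,\mu$.

\smallskip
\emph{Step 2: short-time estimates.} For a random vector $\Delta$ in a Hilbert space, define the norm
\[
[\Delta]_h:=h^{-1}\|\E\Delta\|+h^{-1/2}(\E\|\Delta\|^2)^{1/2}.
\]
Suppose that $\Delta$ is the sum of the $d\tau$, $dW$ and $\tilde N$ integrals over $[0,h]$ of the three components of a $\K$-valued process $\mathbf k$. Then the It\^o isometry gives $[\Delta]_h\le3\sup_{\tau\le h}(\E\|\mathbf k(\tau)\|_\K^2)^{1/2}$. We apply this to $\Delta^{s,y}(h):=X^{s,y,i}(h)-S(h)y$. By (H2), (H3) and \eqref{lip}, for $s\in[t,t+\sigma]$ and $y\in H$,
\begin{equation}\label{incr}
[\Delta^{s,y}(h)]_h\le C\|y\|,\qquad[\Delta^{t,x}(h)-\Delta^{s,y}(h)]_h\le C(\|x-y\|+\delta\|x\|).
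\end{equation}
The first bound implies, for $\tau\leq1$,
\[
\E\|X^{s,y,i}(\tau)\|^p\ge\|S(\tau)x\|^p-\|y-x\|^p-C\tau^{p/2}\|y\|^p.
\]
We combine this with the Markov property, \eqref{half} and $\|y\|^p\le\|x\|^p+\|y-x\|^p$. For small $h$,
\begin{equation}\label{decay}
\begin{split}
&e^{-p\gamma h}\E V(s+h,X^{s,y,i}(h),r(h))\\
&\qquad\le V(s,y,i)+\frac h2\|y\|^p-\int_0^he^{-p\gamma\tau}\E\|X^{s,y,i}(\tau)\|^pd\tau\\
&\qquad\le V(s,y,i)-\frac h3\|x\|^p+2h\|y-x\|^p.
\end{split}
\end{equation}

Next, freeze the coefficients at $(t,x,i)$ and put
\[
Z(h):=x+h(Ax+F(t,x,i))+G(t,x,i)W(h)+\int_0^h\!\!\int_{\Z}\Phi(t,x,i,u)\tilde N(d\tau,du).
\]
The difference $X^{t,x,i}(h)-Z(h)$ is the sum of $S(h)x-x-hAx=o(h)$ and the integrals of
\[
\mathbf k(\tau)=S(h-\tau)\bb(t+\tau,X^{t,x,i}(\tau^-),r(\tau^-))-\bb(t,x,i).
\]
As $\tau\to0$, $X^{t,x,i}(\tau)\to x$ in mean square and $\Pp(r(\tau)\ne i)\to0$. Together with (H2), (H3) and the strong continuity of $S$, this gives $\sup_{\tau\le h}\E\|\mathbf k(\tau)\|_\K^2\to0$. Hence $[X^{t,x,i}(h)-Z(h)]_h\le\delta\|x\|$ for small $h$.

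Fix a realization of $J$, and put $z:=Jx$ and $\zeta:=JZ(h)$. Then
\begin{equation*}
\begin{split}
\zeta-S(h)z-\Delta^{t,x}(h)&=J(Z(h)-X^{t,x,i}(h))\\
&\quad+(JS(h)-S(h)J)x+(J-I)\Delta^{t,x}(h).
\end{split}
\end{equation*}
By \eqref{comm} and \eqref{incr}, for small $h$,
\begin{equation}\label{zeta}
[\zeta-S(h)z-\Delta^{t,x}(h)]_h\le C\delta\|x\|.
\end{equation}

\smallskip
\emph{Step 3: moving the measure.} Let $s\in[t,t+\sigma]$. Let $\mu\in\mathcal P$ have atoms $y_1,\dots,y_n$ with weights $w_k>0$, and suppose that $Q(z,\mu)\le\delta^2\|z\|^2$. Let $\mu_h$ be the random measure with the same weights at the points $Y_k:=X^{s,y_k,i}(h)$. We claim that, for small $h$,
\begin{equation}\label{penalty}
\E\vartheta\big(\|\zeta\|,\delta^{-1}Q(\zeta,\mu_h)^{1/2}\big)\le\vartheta\big(\|z\|,\delta^{-1}Q(z,\mu)^{1/2}\big)+Ch\|x\|^p.
\end{equation}
The point is that $C$ does not depend on $\delta$.

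Equip $H^n$ with the Hilbert norm
\[
|d|_\mu^2:=\delta^{-2}\Big(\sum_kw_k\|d_k\|^2+\Big\|\sum_kw_kd_k\Big\|^2\Big)\le2\delta^{-2}\sum_kw_k\|d_k\|^2.
\]
Acting componentwise, $S(h)$ is a contraction for this norm. On the Hilbert space $\mathcal H:=H\times H^n$, let $\Theta(a,d):=\vartheta(\|a\|,|d|_\mu)$. The left side of \eqref{penalty} is $\E\Theta(\mathbf a+\mathbf\Delta)$, where
\[
\mathbf a:=\big(S(h)z,(S(h)(z-y_k))_k\big),\qquad\mathbf\Delta:=(\Delta_0,(\Delta_k)_k),
\]
with $\Delta_0:=\zeta-S(h)z$ and $\Delta_k:=\Delta_0-\Delta^{s,y_k}(h)$. By \eqref{incr} and \eqref{zeta},
\[
[\Delta_0]_h\le C\|x\|,\qquad[\Delta_k]_h\le C(\delta\|x\|+\|z-y_k\|).
\]
Since $\sum_kw_k\|z-y_k\|^2\le4\delta^2\|x\|^2$, it follows that $[\mathbf\Delta]_h\le C\|x\|$ in $\mathcal H$.

For small $h$ we have $\|S(h)x\|\ge\frac34\|x\|$. Then the first component of $\mathbf a$ has norm in $[\|x\|/2,2\|x\|]$, and the second has norm at most $2\|x\|$. At such a point there is $\mathbf l\in\mathcal H$ with $\|\mathbf l\|_{\mathcal H}\le C\|x\|^{p-1}$ and
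\begin{equation}\label{tangent}
\Theta(\mathbf a+\mathbf w)\le\Theta(\mathbf a)+\langle\mathbf l,\mathbf w\rangle_{\mathcal H}+C\|x\|^{p-2}\|\mathbf w\|_{\mathcal H}^2,\qquad\mathbf w\in\mathcal H,
\end{equation}
where $C$ depends only on $p$. To see this, assume $\|x\|=1$ by homogeneity. The function $\Theta$ is the minimum of
\[
\tfrac4p\|a\|^p+\|a\|^{p-4}|d|_\mu^4\qquad\mbox{and}\qquad\tfrac4p\|a\|^p+|d|_\mu^p.
\]
Select the first if $|d|_\mu\le\|a\|$ at $\mathbf a$, and the second otherwise; in the second case $|d|_\mu\geq1/2$ at $\mathbf a$. The selected function majorizes $\Theta$ and equals it at $\mathbf a$. Its first two derivatives are bounded in terms of $p$ on the ball of radius $1/4$ about $\mathbf a$. With $\mathbf l$ its gradient at $\mathbf a$, this proves \eqref{tangent} for $\|\mathbf w\|_{\mathcal H}\le1/4$. For larger $\mathbf w$, use $\Theta(\mathbf a+\mathbf w)\le C(1+\|\mathbf w\|_{\mathcal H})$ and $\Theta(\mathbf a)\geq0$.

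Take $\mathbf w=\mathbf\Delta$ in \eqref{tangent}. Since $\mathbf a$ and $\mathbf l$ are deterministic, $\E\Theta(\mathbf a+\mathbf\Delta)\le\Theta(\mathbf a)+Ch\|x\|^p$. Finally, $\Theta(\mathbf a)\le\Theta(z,(z-y_k)_k)$, because $S(h)$ is a contraction on both factors and $\vartheta$ is nondecreasing. This proves \eqref{penalty}.

\smallskip
\emph{Step 4: conclusion.} Use $\mu_h$ as a competitor in the infimum defining $V^\delta(s+h,\zeta,r(h))$. Apply \eqref{decay} to each atom and \eqref{penalty} to the second term. Observe that $\int\|y-x\|^p\mu(dy)\le C\delta^p\|x\|^p$, that the right side of \eqref{penalty} is at most $C\|x\|^p$, and that $e^{-p\gamma h}\leq1+Ch$. For small $h$ we obtain
\begin{equation*}
\begin{split}
e^{-p\gamma h}\E V^\delta(s+h,\zeta,r(h))&\le\int V(s,y,i)\mu(dy)+C_0\delta^p\vartheta\big(\|z\|,\delta^{-1}Q(z,\mu)^{1/2}\big)\\
&\quad+h\Big(C\delta^p-\frac13\Big)\|x\|^p.
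\end{split}
\end{equation*}
Fix $\delta$ with $C\delta^p\le1/3$; this choice does not depend on $(t,x,i)$. Taking the infimum over $\mu$, which Lemma \ref{envelope}(i) permits, gives
\[
e^{-p\gamma h}\E V^\delta(s+h,JZ(h),r(h))\le V^\delta(s,Jx,i).
\]
Averaging over $J$ and $s$ as in \eqref{U}, we find for small $h$
\begin{equation}\label{onestep}
\E U(t+h,Z(h),r(h))\le e^{p\gamma h}U(t,x,i).
\end{equation}

Let $2\varepsilon<U(t,x,i)$. The function $U_\varepsilon$ of Lemma \ref{super} is at most $U$ and equals $U$ at $(t,x,i)$, so it also satisfies \eqref{onestep}. Apply It\^o's formula to $U_\varepsilon(t+h,Z(h),r(h))$. The drift is a continuous function of $(h,Z(h),r(h))$, is bounded by a multiple of $1+\|Z(h)\|$, and equals $\cL U_\varepsilon(t,x,i)$ at $h=0$. Subtracting $U(t,x,i)$, dividing by $h$ and letting $h\to0$ gives $\cL U_\varepsilon(t,x,i)\le p\gamma U(t,x,i)$. By Lemma \ref{super}(i), letting $\varepsilon\to0$ yields $\cL U(t,x,i)\le p\gamma U(t,x,i)$. \qed

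\medskip
\noindent{\bf Proof of Theorem \ref{exact}(iii).}
By (i), the infimum is at least $\chi$. Let $\gamma>\chi$ and take $U\in\cU_{p_0}$ from (ii). For $M\ge1$ we have $\ln_Mz\le z-1$ for all $z\ge0$, so $\cK_MU\le\cL U/U\le p_0\gamma$. Put $\theta=p/p_0$ and choose $M\geq\max\{1,1/\theta\}$. Then $U^\theta\in\cU_p$ and $\cK_{\theta M}(U^\theta)=\theta\cK_MU\le p\gamma$. Thus the infimum is at most $\gamma$. \qed

\begin{remark}
Three scalar equations without switching explain the form of the theorem.

(a) \emph{The truncation cannot simply be omitted.} Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $A=G=0$, $F=x$ and $\Phi=-x1_{\{u<e^{-t}\}}$. For $U=|x|$ and $M=\infty$, the left side of \eqref{crit} is $-\infty$. Yet with probability $e^{-1}$ a nonzero solution never jumps, and then its exponent is $1$.

(b) \emph{Uniformity is needed for nonlinear equations.} Every nonzero solution of $\dot x=-x/(1+x^2)$ has exponent $-1$, but $\chi=0$ because the decay is slow for large $|x|$. By (i), no function in $\cU_p$ gives a negative bound.

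(c) \emph{Hypothesis {\rm(H3)} cannot be dropped from the converse.} Let $E$ be an open, dense, $1$-periodic set of measure $1/4$ per period, and let $\dot x=(2\cdot1_E(t)-1)x$. Then $\chi=-1/2$. By continuity, any $U$ satisfying \eqref{crit} also satisfies it for $\dot x=x$, so $\kappa_1/p\ge1$.
\end{remark}

The following example illustrates the weaker hypotheses in part (i).

\begin{example}
Consider Eq. \eqref{heat} in $H=L^2(0,\pi)$. Suppose that $f(\cdot,i)$ is Lipschitz, $f(0,i)=0$, $vf(v,i)\le a_iv^2$ and $c_i\in L^2(\lambda)$. For $U=\|x\|$, Poincar\'e's inequality gives
\[
\cK_MU\le-1+a_i-\frac{\sigma_i^2}2+\int_{\Z}\big(\ln_M|1+c_i(u)|-c_i(u)\big)\lambda(du).
\]
By Theorem \ref{exact}(i) and monotone convergence as $M\to\infty$,
\[
\chi\le-1+\sum_{i=1}^m\pi_i\Big(a_i-\frac{\sigma_i^2}2+\int_{\Z}\big(\ln|1+c_i(u)|-c_i(u)\big)\lambda(du)\Big).
\]
The right side may be $-\infty$. For linear $f$ this is the bound of \cite[Theorem 4.1]{yb13}, which assumes in addition that $c_i>-1$ and $\ln(1+c_i)\in L^2(\lambda)$.
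\end{example}

\section{Linear Autonomous Equations with Switching and Jumps}

We now show that uniformity is automatic for linear autonomous equations. Suppose that $\bb(t,x,i)=\bb_ix$, with bounded linear maps $\bb_i:H\to\K$, and write $X^{x,i}$ for the solution. Then (H2) and (H3) hold. The operators involved need not commute. The map $x\mapsto X^{x,i}(t)$ is linear into $L^2(\Omega;H)$, but it need not be given by a random bounded operator.

\begin{theorem}\label{linear}
Let {\rm(H1)} hold and let Eq. \eqref{main} be linear and autonomous as above. There is a dense $G_\delta$ set $H_0\subset H$ such that, for all $x\in H_0$ and $i\in\Ss$,
\begin{equation}\label{generic}
\limsup_{t\to\infty}\frac1t\ln\|X^{x,i}(t)\|=\chi\quad\mbox{a.s.}
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\limsup_{t\to\infty}\frac1t\ln\|X^{x,i}(t)\|<0$ a.s. for every $(x,i)$;
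\item[(ii)] $\chi<0$;
\item[(iii)] there are $p,c,C>0$ with $\E\|X^{x,i}(t)\|^p\le Ce^{-ct}\|x\|^p$ for all $t,x,i$;
\item[(iv)] for some $p>0$ and $M\geq1$, a time-independent $U\in\cU_p$ satisfies \eqref{crit} with $\sum_i\pi_i\kappa_i<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We adapt the Baire category proof of the uniform boundedness principle. By \eqref{sample}, we may assume $\chi>-\infty$ in proving \eqref{generic}. Fix $j\in\Ss$, a rational $\gamma<\chi$ and an integer $n\ge1$. Put
\[
\Omega_x:=\Big\{\sup_{k=0,1,\dots}e^{-\gamma k}\|X^{x,j}(k)\|\le n\Big\},\qquad K_{j,\gamma,n}:=\{x\in H:\Pp(\Omega_x)\ge1/n\}.
\]
This set is closed. Indeed, let $x_l\to x$ with $x_l\in K_{j,\gamma,n}$. By \eqref{lip}, along a subsequence $X^{x_l,j}(k)\to X^{x,j}(k)$ a.s. for every $k$. Then $\Omega_x$ contains, up to a null set, the event $\limsup_l\Omega_{x_l}$, whose probability is at least $1/n$.

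Suppose that $K_{j,\gamma,n}$ contains a closed ball with centre $x_0$ and radius $a>0$. For a unit vector $v$, consider $x_l=x_0+\frac{al}{2n}v$, $1\le l\le2n$. The probabilities of the events $\Omega_{x_l}$ sum to at least $2$. By Bonferroni's inequality, two of these events intersect with probability at least $1/(2n^2)$. Subtracting the corresponding solutions gives
\[
\Pp\Big(\sup_ke^{-\gamma k}\|X^{v,j}(k)\|\le\frac{4n^2}a\Big)\ge\frac1{2n^2}\qquad\mbox{whenever }\|v\|=1.
\]
By irreducibility, $c_0:=\min_i\Pp(r(1)=j\mid r(0)=i)>0$. By \eqref{lip} and Chebyshev's inequality, there is $R_1$ such that
\[
\Pp\big(r(1)=j,\ \|X^{x,i}(1)\|\le R_1\|x\|\big)\ge c_0/2\qquad\mbox{for all }x,i.
\]
Linearity and the Markov property at time $1$ now give \eqref{weak} with $\gamma_0=\gamma$ and $\eta=c_0/(4n^2)$. Lemma \ref{moment} yields $\chi\le\gamma$, a contradiction.

Thus each $K_{j,\gamma,n}$ is nowhere dense, and the complement $H_0$ of their union is a dense $G_\delta$ set. For $x\in H_0$, letting $n\to\infty$ shows that $\sup_ke^{-\gamma k}\|X^{x,j}(k)\|=\infty$ a.s., for every $j$ and every rational $\gamma<\chi$. Together with \eqref{sample}, this proves \eqref{generic}.

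The equivalence of (i) and (ii) follows from \eqref{generic} and \eqref{sample}. That of (ii) and (iv) follows from Theorem \ref{exact}. Lemma \ref{moment} shows that (ii) implies (iii). Finally, (iii) gives $\E\sum_ke^{ck/2}\|X^{x,i}(k)\|^p\le C\|x\|^p$. Hence \eqref{weak} holds with $\gamma_0=-c/(2p)$, and (ii) follows from Lemma \ref{moment}.
\end{proof}

In infinite dimensions, stability cannot be tested on a dense subspace of initial states. Our last example shows this, using a switching version of Skorokhod's equation without a flow \cite{sk84}.

\begin{example}
In $H=\ell^2$, with independent Brownian motions $W_k$, consider
\[
dX_k(t)=a_{r(t)}X_k(t)dt+\sigma_{r(t)}X_k(t)dW_k(t),\qquad k\ge1.
\]
Put $\bar a=\sum_i\pi_ia_i$ and $\bar s=\frac12\sum_i\pi_i\sigma_i^2$. Solving each coordinate explicitly shows that every nonzero finitely supported initial state has exponent $\bar a-\bar s$. We claim that $\chi=\bar a+\bar s$.

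For $U=\|x\|^2$ we have $\cK_MU\le2a_i+\sigma_i^2$, so $\chi\le\bar a+\bar s$. For the reverse inequality, let $x_n$ have its first $n$ coordinates equal to $n^{-1/2}$ and the others zero. The law of large numbers, conditionally on $r$, gives for each $t$
\[
\lim_{n\to\infty}\|X^{x_n,i}(t)\|=\exp\int_0^t\Big(a_{r(\tau)}+\frac12\sigma_{r(\tau)}^2\Big)d\tau\quad\mbox{a.s.}
\]
If $\gamma>\chi$, there is $R$ such that, for every $t$, this limit is at most $Re^{\gamma t}$ with probability at least $1/2$. The ergodic theorem then forces $\gamma\ge\bar a+\bar s$, which proves the claim.

Hence, when $|\bar a|<\bar s$, every truncation to finitely many coordinates is almost surely exponentially stable. Nevertheless, by Theorem \ref{linear}, the solutions starting from a dense $G_\delta$ set have the positive exponent $\bar a+\bar s$.
\end{example}

\end{document}
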